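\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Int}{int}

\title{Monotonicity and Convexity of Indifference Prices for Incomplete Preferences via Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudloff and Ulus defined set-valued buy and sell prices for an agent with several priors and several utility functions, and proved that these prices have the monotonicity and convexity properties of scalar indifference prices. We derive the whole result from one observation: the positions that the agent prefers to not trading form an intersection of convex upper sets. The proof is a few lines long and needs only quasi-concavity of the utility functional. We also give short proofs that the prices are closed sets, with one market assumption fewer, and that the agent is indifferent at any price which is both a buy and a sell price. Two further statements of Rudloff and Ulus about the price bounds are shown to be false, and corrected versions are proved.
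\medskip

\noindent
{\bf Keywords:} indifference price bounds, incomplete preferences, acceptance sets, quasi-concavity.
\medskip

\noindent
{\bf JEL Classification:} D81, C61, G13
\end{abstract}

\section{Introduction}

The indifference buy price of a claim is the largest amount that an agent can pay for it without lowering her maximal expected utility. For a single prior and a single univariate utility function, it is an increasing and concave function of the claim, see~\cite{HH}. An agent with several priors or several utility functions has no single maximal expected utility. She has a set of attainable utility vectors, and she accepts a trade if none of these vectors is lost.

Rudloff and Ulus~\cite{RU} define set-valued buy and sell prices in this way, extending the prices of Benedetti and Campi~\cite{BC} for one multivariate utility function. Their main structural result, announced in their abstract, is~\cite[Proposition~4.7]{RU}. It says that the buy and sell prices are convex lower and upper sets, that both increase with the claim, and that they are concave and convex, respectively, as set-valued functions. The only proof we know of is the original one. It establishes the four properties separately, and it obtains the two convexity properties from inclusions between Minkowski combinations of sets of attainable utility vectors.

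In this paper, we reverse the roles of positions and utility vectors. We fix a utility vector and consider the positions from which it can be reached. These form a convex upper set, because hedges can be mixed, and can be kept when the position improves. The set of acceptable positions is an intersection of such sets, and all assertions of~\cite[Proposition~4.7]{RU} can be read off from this. Utility vectors are never averaged, so concavity of the utility functional can be weakened to quasi-concavity.

The ingredients are familiar from the theory of risk measures. Reading properties of a set-valued function off a convex monotone acceptance set is standard, see Hamel, Heyde and Rudloff~\cite{HHR} and Munari~\cite[Proposition~3.2]{Munari}. Families of acceptance sets indexed by a level are used by Drapeau and Kupper~\cite{DK} for quasi-convex risk measures. Comparing two sets by matching each element of one with a better element of the other appears in Kreps~\cite{Kreps}, see Hamel~\cite{Hamel} for a recent account. Our contribution is to apply these ideas to the prices of~\cite{RU}, through formula~\eqref{eq:G} below.

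We also treat the four propositions that accompany the main result in~\cite{RU}. Propositions~4.8-1., 4.9 and~4.11 there receive short proofs, which do not use the continuity assumption on the market. Propositions~4.8-2.\ and~4.12 are false as stated. We give counterexamples and prove corrected versions.

Section~\ref{sect:prelim} fixes the setting. Section~\ref{sect:pricing} contains the main result with its complete proof, followed by the results on the price bounds, whose proofs are in the Appendix. The counterexamples are in Section~\ref{sect:examples}. No result of~\cite{RU} is used in any proof.

\section{Preliminaries}\label{sect:prelim}

We recall the order relations and the model of~\cite{RU}.

\subsection{Order Relations}

For vectors $v,w\in\R^n$, the inequalities $v\leq w$ and $v<w$ are meant to hold in every component, and $e$ is the vector of ones. Random vectors are compared state by state, and pairs are compared entry by entry. A set $S$ is an \emph{upper set} if $v\in S$ and $v\leq w$ imply $w\in S$, and a \emph{lower set} if $-S$ is an upper set. For $A,B\subseteq\R^n$, one writes
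\[
A\preccurlyeq B :\iff B\subseteq A+\R^n_+,\qquad A\curlyeqprec B:\iff A\subseteq B-\R^n_+.
\]
We only need that $A\subseteq B$ implies both $A\curlyeqprec B$ and $B\preccurlyeq A$. For two elements $v^1,v^2$ of a linear space and $\lambda\in[0,1]$, we abbreviate $v^\lambda:=\lambda v^1+(1-\lambda)v^2$.

\subsection{Utility Representation and Market Model}

Let $L$ be the space of $\R^d$-valued random vectors on a finite probability space $(\Omega,\mathcal F,\mathbb P)$. Elements of $\R^d$ are regarded as constant random vectors. The preferences are given by a finite set $\mathcal Q$ of probability measures and a finite set $\mathcal U$ of functions $u:\R^d\to\R\cup\{-\infty\}$, both nonempty. With $q:=|\mathcal Q||\mathcal U|$ and $0\cdot(-\infty):=0$, the expected utility of $X\in L$ is the $q$-vector
\[
U(X):=\big(\E_Q\,u(X)\big)_{Q\in\mathcal Q,\,u\in\mathcal U}.
\]
The market is described by the sets $\A(x)\subseteq L$ of terminal wealths available from the endowment $x\in\R^d$. The conditions below are those of~\cite[Assumptions~2.8 and~4.2]{RU}. Each result states which of them it uses.

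\begin{assumption}\label{as:U}
Every $u\in\mathcal U$ is
\begin{enumerate}[a.]
\item proper, concave and increasing with respect to $\leq$;
\item continuous, with $u(x)<u(y)$ whenever $x<y$.
\end{enumerate}
\end{assumption}

Note that b.\ makes $u$ real-valued, since $u(x)>u(x-e)\geq-\infty$.

\begin{assumption}\label{as:A}
For all $x,x^1,x^2,r\in\R^d$ and $\lambda\in[0,1]$,
\begin{enumerate}[a.]
\item $\A(x)$ is convex;
\item $\lambda\A(x^1)+(1-\lambda)\A(x^2)\subseteq\A(x^\lambda)$;
\item $\A(x^1)\subseteq\A(x^2)$ whenever $x^1\leq x^2$;
\item $\A(x)+r\subseteq\A(x+r)$;
\item $\A(x)=\bigcap_k\A(x^k)$ whenever the sequence $(x^k)$ decreases to $x$.
\end{enumerate}
\end{assumption}

Condition a.\ is a special case of b., and d.\ is equivalent to $\A(x)=x+\A(0)$ for all $x$. We will not need e.

\section{Utility Indifference Pricing via Level Sets}\label{sect:pricing}

A \emph{position} is a pair $(x,C)\in\R^d\times L$ of an endowment and a claim. The \emph{lower image} of its utility maximization problem is the closed lower set
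\[
V(x,C):=\cl\{y\in\R^q\mid y\leq U(Z+C)\text{ for some }Z\in\A(x)\}.
\]
We fix the initial endowment $x_0\in\R^d$, write $V_0:=V(x_0,0)$, and call
\[
G:=\{(x,C)\in\R^d\times L\mid V(x,C)\supseteq V_0\}
\]
the set of \emph{acceptable positions}. In this notation, \cite[Definition~4.5]{RU} reads as follows.

\begin{definition}\label{defn:prices}
The set-valued buy and sell prices of $C\in L$ are
\[
P^b(C):=\{p\in\R^d\mid (x_0-p,C)\in G\},\qquad P^s(C):=\{p\in\R^d\mid (x_0+p,-C)\in G\}.
\]
\end{definition}

The main result is the following, see~\cite[Proposition~4.7]{RU}.

\begin{proposition}\label{prop:main}
Suppose that Assumptions~\ref{as:U}~a.\ and~\ref{as:A}~b.--c.\ are satisfied. Let $C,C^1,C^2\in L$ and $\lambda\in[0,1]$.
\begin{enumerate}
\item The sets $P^b(C)$ and $P^s(C)$ are convex. The first is a lower set and the second is an upper set.
\item If $C^1\leq C^2$, then $P^b(C^1)\curlyeqprec P^b(C^2)$ and $P^s(C^1)\preccurlyeq P^s(C^2)$.
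\item $P^b$ is concave and $P^s$ is convex, that is,
\[
\lambda P^b(C^1)+(1-\lambda)P^b(C^2)\curlyeqprec P^b(C^\lambda),\qquad
P^s(C^\lambda)\preccurlyeq\lambda P^s(C^1)+(1-\lambda)P^s(C^2).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $z\in\R^q$, consider the positions from which some hedge reaches the level $z$,
\[
G_z:=\{(x,C)\mid U(Z+C)\geq z\text{ for some }Z\in\A(x)\}.
\]
This is an upper set, since the same hedge $Z$ works when $x$ or $C$ is increased. It is convex: if $Z^i$ works for $(x^i,C^i)$, $i=1,2$, then $Z^\lambda\in\A(x^\lambda)$, and $Z^\lambda+C^\lambda$ lies in the convex set $\{U\geq z\}$. Moreover,
\begin{equation}\label{eq:V}
y\in V(x,C)\iff (x,C)\in G_z\text{ for all }z<y.
\end{equation}
Indeed, if $y\in V(x,C)$ and $z<y$, then the neighborhood $z+\R^q_+$ of $y$ contains a point below $U(Z+C)$ for some $Z\in\A(x)$. For the converse, let $z\to y$. Hence
\begin{equation}\label{eq:G}
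G=\bigcap_{y\in V_0}\ \bigcap_{z<y}G_z
\end{equation}
is a convex upper set.

As $G$ is an upper set, $p\in P^b(C)$ remains true when $p$ decreases or $C$ increases, and $p\in P^s(C)$ remains true when $p$ increases or $C$ decreases. This gives 2.\ and the second sentence of 1. As $G$ is convex and the two positions in Definition~\ref{defn:prices} are affine in $(p,C)$, we have $\lambda P(C^1)+(1-\lambda)P(C^2)\subseteq P(C^\lambda)$ for $P=P^b$ and for $P=P^s$. This gives 3.\ and, with $C^1=C^2$, the rest of 1.
\end{proof}

\begin{remark}\label{rem:quasi}
The proof uses only that $U$ is increasing and that the sets $\{U\geq z\}$ are convex. Thus Proposition~\ref{prop:main} holds for any $q$ increasing quasi-concave functionals in place of the expected utilities. The proof in~\cite{RU} goes through the inclusion
\begin{equation}\label{eq:mink}
\lambda V(x^1,C^1)+(1-\lambda)V(x^2,C^2)\subseteq V(x^\lambda,C^\lambda),
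\end{equation}
which is false in this generality. For instance, one state, $d=q=1$, $U=\exp$ and $\A(x)=(-\infty,x]$ give $V(x,0)=(-\infty,\exp x]$. So the central step of the original proof is not needed for the result.
\end{remark}

We turn to the \emph{indifference price bounds} $\bd P^b(C)$ and $\bd P^s(C)$. Here we do use concavity. The proofs are in the Appendix. The first statement contains~\cite[Propositions~4.9 and~4.11]{RU}, where Assumption~\ref{as:A}~e.\ is also required.

\begin{proposition}\label{prop:closed}
Suppose that Assumptions~\ref{as:U} and~\ref{as:A}~b.--d.\ are satisfied. Then $G$ is closed. Consequently, for every $C\in L$, the sets $P^b(C)$ and $P^s(C)$ are closed, and
\begin{align*}
\bd P^b(C)&=\{p\in P^b(C)\mid p+\varepsilon\notin P^b(C)\text{ for all }\varepsilon\in\Int\R^d_+\},\\
\bd P^s(C)&=\{p\in P^s(C)\mid p-\varepsilon\notin P^s(C)\text{ for all }\varepsilon\in\Int\R^d_+\}.
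\end{align*}
\end{proposition}

Next, we consider prices at which the agent would both buy and sell. The first assertion below is~\cite[Proposition~4.8-1.]{RU}. According to~\cite[Proposition~4.8-2.]{RU}, the set of these prices always has empty interior. Example~\ref{ex:interior} shows that a non-satiation condition is needed, and the second assertion identifies it exactly.

\begin{proposition}\label{prop:inter}
Suppose that Assumptions~\ref{as:U} and~\ref{as:A}~b.--d.\ are satisfied.
\begin{enumerate}
\item For all $C\in L$ and $p\in P^b(C)\cap P^s(C)$, we have $V(x_0-p,C)=V_0=V(x_0+p,-C)$.
\item The set $P^b(C)\cap P^s(C)$ has empty interior for every $C\in L$ if and only if
\begin{equation}\label{eq:N}
V(x_0-te,0)\neq V_0\quad\text{for all }t>0.
\end{equation}
\item Condition~\eqref{eq:N} holds if $U$ has a weak maximizer on $\A(x_0)$, that is, if there is $Z\in\A(x_0)$ such that no $Z'\in\A(x_0)$ satisfies $U(Z')>U(Z)$.
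\end{enumerate}
\end{proposition}

The computations in~\cite[Section~5.2]{RU} start from a set of weak maximizers, so~\eqref{eq:N} holds whenever they apply.

Finally, \cite[Proposition~4.12]{RU} states that $V_0\nsubseteq\Int V(x_0-p,C)$ for all $p\in\bd P^b(C)$, provided that the utility functions are uniformly continuous and $\A(x)=x+\A(0)$. Example~\ref{ex:touch} disproves this. The first assertion below recovers the conclusion under a compactness hypothesis. The second is what the argument in~\cite{RU} does yield.

\begin{proposition}\label{prop:touch}
Suppose that Assumptions~\ref{as:U} and~\ref{as:A}~b.--d.\ are satisfied, and let $p\in\bd P^b(C)$.
\begin{enumerate}
\item If $V_0=M-\R^q_+$ for a compact set $M$, then $V_0\nsubseteq\Int V(x_0-p,C)$.
\item If all $u\in\mathcal U$ are uniformly continuous, then $V_0+te\nsubseteq V(x_0-p,C)$ for every $t>0$.
\end{enumerate}
For $p\in\bd P^s(C)$, the same holds with $V(x_0+p,-C)$ in place of $V(x_0-p,C)$.
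\end{proposition}

\section{Special Cases and Counterexamples}\label{sect:examples}

In each example, $\A(x)=x+K$ for a closed convex lower set $K\subseteq L$ containing $0$. Hence all parts of Assumption~\ref{as:A} are satisfied. The first two examples also satisfy all of Assumption~\ref{as:U}.

\begin{example}\label{ex:interior}
Let $d=1$, $\Omega=\{\omega_1,\omega_2\}$ and $K=\{Z\mid Z(\omega_1)+Z(\omega_2)\leq0\}$. Take the single utility function $u(x)=1-\exp(-x)$ and the single prior concentrated on $\omega_1$. Since $Z(\omega_1)$ can be chosen arbitrarily large, $V(x,C)=(-\infty,1]$ for every position. Thus $P^b(C)=P^s(C)=\R$, contrary to~\cite[Proposition~4.8-2.]{RU}. The step that fails in~\cite{RU} is the strict monotonicity of $V(\cdot,C)$ claimed in Remark~4.3~d.
\end{example}

\begin{example}\label{ex:touch}
Let $\Omega$ be a singleton, $d=2$, $x_0=0$ and $\mathcal U=\{u^1,u^2\}$ with the uniformly continuous functions $u^i(x)=x_i$. Take
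\[
K=\{z\in\R^2\mid\exp z_1+\exp z_2\leq2\}.
\]
Then $V(x,0)=x+K$. As $K$ is a nonempty lower set that is bounded above,
\[
P^b(0)=\{p\mid K+p\subseteq K\}=-\R^2_+.
\]
The point $p=(-1,0)^T$ lies in $\bd P^b(0)$. However, $\exp(z_1-1)+\exp z_2<2$ for all $z\in K$. Hence $K+p\subseteq\Int K$, that is, $V_0\subseteq\Int V(x_0-p,0)$, contrary to~\cite[Proposition~4.12]{RU}. The argument there assumes that a closed subset of an open set has positive distance from its complement.
\end{example}

Proposition~\ref{prop:main} allows utility functions that take the value $-\infty$. The last example shows that Proposition~\ref{prop:closed} does not extend to them, even under Assumption~\ref{as:A}~e.

\begin{example}
Let $\Omega$ be a singleton, $d=2$, $x_0=e$ and $K=\{z\mid z_1\leq0\}$. Take the single utility function $u(x)=\log x_1+\log x_2$ for $x>0$, and $u(x)=-\infty$ otherwise. Then $V(x,0)=\R$ if $x_1>0$, and $V(x,0)=\emptyset$ otherwise. Thus $P^b(0)=\{p\mid p_1<1\}$ is not closed.
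\end{example}

\appendix
\section{Appendix: Proofs of the Results on the Price Bounds}

Throughout the Appendix, Assumptions~\ref{as:U} and~\ref{as:A}~b.--d.\ are in force. We use two observations. First, $U$ is real-valued and $\A(x)=x+\A(0)$, so the lower images are either all empty or all nonempty. Second, \eqref{eq:mink} holds. Indeed, if $y^i\leq U(Z^i+C^i)$ with $Z^i\in\A(x^i)$, then $Z^\lambda\in\A(x^\lambda)$ and $y^\lambda\leq U(Z^\lambda+C^\lambda)$ by concavity. Taking limits in $y^1$ and $y^2$ gives~\eqref{eq:mink}.

The first proof adapts the usual line segment argument of convex analysis, see~\cite[Section~6]{Rock}. The iteration in the second is a variant of R{\aa}dstr\"om's cancellation argument~\cite{Rad}.

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Let $a\in\cl G$ and $y\in V_0$. We have to show that $y\in V(a)$. Put $h:=(e,e)\in\R^d\times L$. Since $V_0\neq\emptyset$, we can pick $v\in V(a-h)$. Let $t>0$. As $\Omega$ is finite, the positions below $a+th$ form a neighborhood of $a$. This neighborhood meets the upper set $G$, so $a+th\in G$ and $y\in V(a+th)$. By~\eqref{eq:mink},
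\[
\frac{y+tv}{1+t}\in V\Big(\frac{(a+th)+t(a-h)}{1+t}\Big)=V(a).
\]
Letting $t\to0$ gives $y\in V(a)$. Hence $G$ is closed, and so are its affine preimages $P^b(C)$ and $P^s(C)$.

A point $p$ is interior to a lower set $S\subseteq\R^d$ exactly when $p+\varepsilon\in S$ for some $\varepsilon\in\Int\R^d_+$. Applied to $P^b(C)$ and $-P^s(C)$, this gives the formulas for the boundaries.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inter}]
\begin{enumerate}
\item We may assume that $V_0\neq\emptyset$. Let $y\in V(x_0-p,C)$. Since $V_0\subseteq V(x_0+p,-C)$, inclusion~\eqref{eq:mink} shows that $v\mapsto\frac12(y+v)$ maps $V_0$ into itself. The iterates of this map converge to $y$, so $y\in V_0$. Thus $V(x_0-p,C)\subseteq V_0$, and the reverse inclusion holds as $p\in P^b(C)$. Replacing $(p,C)$ by $(-p,-C)$ gives the other equality.

\item If $p$ is interior to $P^b(C)\cap P^s(C)$, then $(x_0-p-te,C)$ and $(x_0+p-te,-C)$ lie in $G$ for some $t>0$. So does their midpoint $(x_0-te,0)$. With Assumption~\ref{as:A}~c., this gives $V(x_0-te,0)=V_0$. Conversely, this equality implies $te\in P^b(0)$ and $-te\in P^s(0)$. Then $P^b(0)\cap P^s(0)$ contains the cube $[-t,t]^d$.

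\item Suppose that~\eqref{eq:N} fails for some $t>0$. We have just seen that $te\in P^b(0)\cap P^s(0)$, so $V(x_0+te,0)=V_0$ by 1. For any $Z\in\A(x_0)$, it follows that $U(Z)<U(Z+te)\in V_0$. Applying~\eqref{eq:V} with $z$ strictly between these two vectors, we find $Z'\in\A(x_0)$ with $U(Z')>U(Z)$. Hence there is no weak maximizer.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:touch}]
As $P^s(C)=-P^b(-C)$, it suffices to treat the buy price. In each case, we assume the inclusion in question and find $\delta>0$ with $V_0\subseteq V(x_0-p-\delta e,C)$. Then $p+\delta e\in P^b(C)$, so $p$ is interior to the lower set $P^b(C)$, a contradiction.
\begin{enumerate}
\item The open sets
\[
O_\delta:=\{y\in\R^q\mid y<U(Z+C-\delta e)\text{ for some }Z\in\A(x_0-p)\},\qquad\delta>0,
\]
grow as $\delta$ decreases. By~\eqref{eq:V} and the continuity of $U$, they cover $\Int V(x_0-p,C)\supseteq M$. By compactness, one of them contains $M$. It is a lower set, so $V_0\subseteq O_\delta\subseteq V(x_0-p-\delta e,C)$.

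\item Choose $\delta>0$ such that $u(x-\delta e)\geq u(x)-t$ for all $x\in\R^d$ and $u\in\mathcal U$. Replacing each hedge $Z$ by $Z-\delta e$ gives $V(x_0-p-\delta e,C)\supseteq V(x_0-p,C)-te\supseteq V_0$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
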